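# Approximation Algorithms for the Canadian Traveller Problem on All Undirected Graphs, Given a Few Resamplings or Increasing Failure Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Canadian Traveller problem, the edges of an undirected graph have independent random costs, and each cost is revealed when the traveller reaches an endpoint. Minimizing the expected cost of a trip is PSPACE-hard, but it becomes easy if costs are resampled at every visit. We show that a little resampling is enough to compete with the optimum of the hard problem. For every $n$-vertex graph and all finitely supported distributions, we compute in quasi-polynomial time a policy that uses $O(\log^3 n)$ independent samples of each edge and costs at most three times the optimum without resampling.

Some distributions let the traveller simulate the extra samples, among them those with increasing failure rate on average, such as constant, uniform, exponential and log-concave costs. For this class we approximate the original problem on every undirected graph, within $O(\log^3 n)$ in quasi-polynomial time and within $O(n^\epsilon)$ in polynomial time. Neither the number of samples nor the approximation ratio can be reduced to $(\log n)^{o(1)}$ in quasi-polynomial time, unless NP has randomized quasi-polynomial algorithms.

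## 1 Introduction

A driver must get from a source $S$ to a destination $T$ with a map and a probabilistic forecast for each road. He learns the true cost of a road only on reaching one of its ends, and that cost then stays fixed. This is the Canadian Traveller problem of Papadimitriou and Yannakakis [14]. A solution is a *policy*, which chooses each move from what has been seen so far, and its quality is its expected cost.

The difficulty lies in memory. A good policy may try one route, abandon it, try a second, and then return to the first. Every cost it has seen can affect these choices, so the natural Markov Decision Process (MDP) has exponentially many states.

Karger and Nikolova [10] point out that the difficulty disappears if costs are drawn afresh at each visit, because the current vertex is then a sufficient state. For fixed costs they solve several special classes of graphs, as a step towards two questions. Are there good approximation algorithms on general graphs? Does an approximately optimal policy even have a description of polynomial size? The best published ratio we know for general instances is linear in the number $n$ of vertices [7].

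**Our Results** We approach the fixed-cost problem through the resampling problem. The optimal resampling policy is of no direct use, because it may redraw one edge again and again until the edge is cheap. We therefore limit the number of samples of each edge.

Our main theorem (Theorem 8) applies to every undirected graph with independent, finitely supported costs, including edges that may be blocked. In time $n^{O(\log^2 n)}$ it gives a policy that uses $O(\log^3 n)$ samples per edge and costs at most three times the optimal fully adaptive policy for fixed costs. With $O(n^\epsilon)$ samples, for any fixed $\epsilon>0$, the running time is polynomial.

If the costs have increasing failure rate on average, a traveller facing fixed costs can simulate $\lambda$ samples per edge by paying a factor $\lambda$. For such costs we obtain, on every undirected graph and with no resampling, an $O(\log^3 n)$-approximation in quasi-polynomial time and an $O(n^\epsilon)$-approximation in polynomial time (Theorem 11). The latter policy has polynomial size. Each edge may have its own distribution and scale. As far as we know, no such guarantee was available even for identically distributed uniform or exponential costs.

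We also show that logarithmic factors are necessary. Unless NP has randomized quasi-polynomial algorithms, no quasi-polynomial algorithm achieves a constant factor with $O(\log^{1-\epsilon}n)$ samples, or ratio $O(\log^{1/2-\epsilon}n)$ without resampling. This holds even if every cost is constant or exponential (Corollary 13).

The proof follows only the branch of the optimal policy's exploration that eventually reaches $T$. We mark each vertex on this branch with the probability, at the time it was entered, that it would lie on the branch. These marks account for the cost of the abandoned branches. A linear program then replaces the marked branch by a Markov chain with little memory. Finally, the traveller samples this chain by nested rejection sampling, and turns back whenever a trial fails.

**Related Work** Polychronopoulos and Tsitsiklis [15] give dynamic programs of exponential size. Karger and Nikolova [10] give exact algorithms for directed acyclic graphs, for disjoint paths with identically distributed two-valued costs, and for perfect binary trees with $0/1$ costs. Fried, Shimony, Benbassat and Wenner [7] prove PSPACE-completeness and note that a competitive strategy gives a $(2n+1)$-approximation. Van Ee and Sitters [6] prove NP-hardness on series-parallel graphs and study the adaptivity gap. Li and Liu [12] give constant-factor approximations for playing separate Markov chains with switching costs. In our problem, different routes can merge and share their randomness.

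Linear programs that condition on a few points of a solution are familiar from work on Directed Steiner Tree [8], which builds on the recursive halving of walks in [5]; see [1] for a general framework. The closest technique is that of Rohwedder and Zenklusen [16], whose policies for submodular MDPs remember logarithmically many past vertices. We use the same idea of selective memory. Their MDP is given explicitly, whereas our benchmark can return to any edge it has seen, and our choice of what to remember depends on the marks.

Describing a random tree through one weighted branch is the spine method for branching processes [13]. Our tail bound uses the argument of Khas'minskii's lemma [11]. Comparing an optimum with a tractable solution that has extra samples is in the spirit of Bulow and Klemperer [4].

## 2 Problem formulation and Preliminaries

An instance $I$ is a connected simple undirected graph with $n$ vertices and $m$ edges, two vertices $S\ne T$, and independent nonnegative edge costs $X_e$. At a vertex the traveller sees the costs of all incident edges. He pays $X_e$ each time he crosses $e$, and he stops on reaching $T$. Policies may be randomized and must reach $T$ with probability one.

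We write $\mathrm{OPT}(I)$ for the infimum of the expected cost over all policies, and assume that it is finite. If $\mathrm{dist}$ denotes the realized distance from $S$ to $T$, then $\mathbf E[\mathrm{dist}]\le\mathrm{OPT}(I)$.

In Sections 3 and 4, each $X_e$ takes finitely many values $x$, rational or $\infty$, with given rational probabilities $p_e(x)>0$. A deterministic optimal policy then exists. Logarithms are to base 2, and running times omit a factor polynomial in the input length.

### 2.1 Canadian Traveller with limited resampling

For a positive integer $\lambda$, let $I^\lambda$ be the instance in which each edge is replaced by $\lambda$ parallel copies, whose costs are independent and have the original distribution. For example, a road that is blocked with probability $q$ becomes one that is blocked with probability $q^\lambda$.

Our policy reads the copies of an edge one at a time. We call reading the next copy a *draw* of that edge.

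### 2.2 Background on failure rates

A finite nonnegative random variable $X$ has *increasing failure rate on average* (IFRA) if

$$\Pr[X>rx]\le\Pr[X>x]^r\qquad\text{for all } x\ge0 \text{ and all real } r\ge 1 .$$

This is a standard class in reliability theory [2]. It contains the constants and all distributions with nondecreasing failure rate, and hence all log-concave densities on $[0,\infty)$. It does not contain nonconstant $0/1$ variables.

Let $F_e$ be the distribution function of $X_e$, and let $F_e^{-1}(u)=\min\{x:F_e(x)\ge u\}$. For IFRA costs we assume that the traveller can evaluate these functions and generate uniform random numbers. The planning step needs only $O(\log n)$ quantiles of each edge, each to within a factor of two.

### 2.3 A fallback policy

We use the following crude policy in rare cases.

**Lemma 1.** *There is a polynomial-time policy whose cost is at most $\frac{n^2}{2}\,\mathrm{dist}$ in every realization.*

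*Proof.* Grow a tree from $S$. At each step, walk within the tree to the cheapest edge leaving it, and cross that edge. Until $T$ is reached, some edge of a shortest $ST$-path leaves the tree, so every tree edge costs at most $\mathrm{dist}$. The $i$th step makes at most $i$ crossings, and there are fewer than $n$ steps. □

## 3 Properties of the Optimal Policy

In this section we summarize the optimal policy by a linear program and turn its solution into a Markov chain. Fix a power of two $K=2^k$ with $2\le K\le n$, and put

$$L=\lceil3\log n\rceil,\qquad R=\lfloor\log_Kn\rfloor,\qquad M=(R+1)K^2 .$$

### 3.1 A small state space

An *entry* is a tuple $(v,\ell,r,d)$. It consists of a vertex $v$, a *level* $\ell\in\{0,\dots,L\}$, a rank $r\in\{0,\dots,R\}$ and a digit $d\in\{1,\dots,K-1\}$. We require $\ell=0$ if $v=T$.

The *band* of the entry is $h=\lfloor\ell/k\rfloor$. Its *priority* is $(-h,r)$ and its *label* is $(-h,r,d)$, both ordered lexicographically. Informally, level $\ell$ means that the vertex leads to $T$ with probability about $2^{-\ell}$. The rank and digit implement a base-$K$ counter within each band.

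Let $\sigma$ be a sequence of entries whose last entry is at a vertex $u\ne T$, and let $b$ be an entry at a neighbor of $u$. To *push* $b$ onto $\sigma$, delete every entry whose priority is at most that of $b$, and then append $b$. The push is *legal* if every deleted entry has a strictly smaller label than $b$.

A *state* is a sequence that can be obtained by legal pushes from the one-entry sequence $\sigma_0=((S,0,0,1))$. We write $v(\sigma)$ and $\ell(\sigma)$ for the vertex and level of the last entry, and say that $\sigma$ is *at* $v(\sigma)$. We write $\sigma\sqsubseteq\tau$ if the state $\sigma$ is a prefix of the state $\tau$, possibly equal to it.

**Lemma 2.** *There are $n^{O(R^2)}$ states, and the legal pushes form an acyclic graph on them. If $\sigma\sqsubseteq\tau$, then every path from $\sigma_0$ to $\tau$ in this graph passes through $\sigma$.*

*Proof.* Priorities strictly decrease along a state. A state therefore has at most $(R+1)(L/k+1)=O(R^2)$ entries, each with $n^{O(1)}$ possible values.

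It also follows that a push deletes a suffix. So a legal push either extends the sequence of labels or replaces a suffix by one larger label. In both cases the sequence increases lexicographically, which proves acyclicity.

Finally, every proper prefix of the result of a push is a prefix of the preceding state. The last claim follows by induction along the path. □

### 3.2 A linear program

The program has a variable $f(\sigma)\ge0$ for each state. It also has a variable $f(\sigma,x,\tau)\ge0$ for each legal push $\sigma\to\tau$ and each finite value $x$ of the edge joining $v(\sigma)$ to $v(\tau)$. It minimizes

$$\sum_{\sigma,x,\tau}2^{\ell(\tau)}\,x\,f(\sigma,x,\tau)$$

subject to

$$f(\sigma_0)=1,\qquad f(\tau)=\sum_{\sigma,x}f(\sigma,x,\tau)\quad(\tau\ne\sigma_0),\qquad\sum_{x,\tau}f(\sigma,x,\tau)\le f(\sigma),\tag{1}$$

$$\sum_{\tau:\,v(\tau)=T}f(\tau)\ge1-n^{-2},\tag{2}$$

$$\sum_{\tau:\,v(\tau)=w}2^{\ell(\tau)}f(\sigma,x,\tau)\le2^{\ell(\sigma)+1}f(\sigma)\,p_e(x)\qquad\text{for all }\sigma,\ e=\{v(\sigma),w\},\ x,\tag{3}$$

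$$\sum_{\tau\sqsupseteq\sigma:\ v(\tau)=w}2^{\ell(\tau)}f(\tau)\le2^{\ell(\sigma)+1}f(\sigma)\qquad\text{for all states }\sigma\text{ and vertices }w.\tag{4}$$

Constraint (3) expresses that a policy cannot foresee an unseen cost. Constraint (4) expresses that a vertex can be discovered only once.

**Lemma 3.** *The program is feasible, and its value is at most $\mathrm{OPT}(I)$.*

*Proof.* Run a deterministic optimal policy. Let the *parent* of a visited vertex $v\ne S$ be the vertex from which $v$ is first entered. This defines a random tree rooted at $S$. Call its path from $S$ to $T$ the *spine*.

Let $H_v$ be the history up to the first arrival at $v$, just before the new costs there are revealed. Put

$$y_v=\Pr[v\text{ is on the spine}\mid H_v],\qquad \ell_v=\lfloor\log(1/y_v)\rfloor ,$$

with $\ell_v=\infty$ if $y_v=0$. Note that $\ell_S=\ell_T=0$. Call a visited vertex *kept* if it and all its ancestors have level at most $L$.

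*Assigning states.* For a kept vertex $v$, let $\nu_v$ count the vertices on the tree path from $S$ to $v$, inclusive, whose level lies in the same band as $\ell_v$. Let $K^{r_v}$ be the largest power of $K$ dividing $\nu_v$, and let $d_v=(\nu_v/K^{r_v})\bmod K$. Give $S$ the state $\sigma_0$. For $v\neq S$, obtain the state of $v$ by pushing $(v,\ell_v,r_v,d_v)$ onto the state of its parent.

To see that this push is legal, we need only consider a deleted entry of equal priority. Suppose it belongs to the ancestor $u$, and write $r=r_u=r_v$. Every integer strictly between $\nu_u$ and $\nu_v$ is the count of a vertex of the same band between $u$ and $v$. None of these integers is divisible by $K^r$, since otherwise the entry of $u$ would have been deleted earlier. Hence $\nu_v=\nu_u+K^r$. As $K^{r+1}$ does not divide $\nu_v$, we get $d_v=d_u+1$, so the push is legal.

*Defining the solution.* Let $A_\tau$ be the event that $v(\tau)$ is kept and has state $\tau$. Let $A_{\sigma,x,\tau}$ be the event that, in addition, its parent has state $\sigma$ and the edge between them costs $x$. Define $f(\tau)$ and $f(\sigma,x,\tau)$ as the probability that the corresponding event occurs and $v(\tau)$ is on the spine.

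Both events are determined by $H_{v(\tau)}$, and on both we have $2^{-\ell(\tau)-1}<y_{v(\tau)}\le2^{-\ell(\tau)}$. Therefore

$$2^{\ell(\tau)}f(\tau)\le\Pr[A_\tau]\le2^{\ell(\tau)+1}f(\tau),\qquad2^{\ell(\tau)}f(\sigma,x,\tau)\le\Pr[A_{\sigma,x,\tau}].\tag{5}$$

*Checking the constraints.* A kept spine vertex other than $S$ has exactly one parent, which is kept and on the spine. Every vertex has at most one child on the spine. This gives (1).

For a fixed $v$, the probability that $v$ is on the spine and $\ell_v>L$ is at most $2^{-L}\le n^{-3}$. A union bound gives (2).

For (3), the events $A_{\sigma,x,\tau}$ with $v(\tau)=w$ are disjoint. Each implies that $A_\sigma$ occurs, that $w$ is unvisited at the first arrival at $v(\sigma)$, and that $X_e=x$. The first two conditions are determined by $H_{v(\sigma)}$, and under them $X_e$ has not yet been seen. The total probability of these events is thus at most $\Pr[A_\sigma]\,p_e(x)$. Now apply (5).

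For (4), the events $A_\tau$ with $v(\tau)=w$ are disjoint. By Lemma 2, each one with $\tau\sqsupseteq\sigma$ implies $A_\sigma$. Again apply (5).

Finally, by (5) the objective is at most the expected total cost of the tree, which is at most $\mathrm{OPT}(I)$. □

### 3.3 The Markov chain

Let $f$ now be an optimal solution of the program, and discard the states with $f(\sigma)=0$. Consider the Markov chain that takes the transition $(\sigma,x,\tau)$ with probability

$$P(\sigma,x,\tau)=f(\sigma,x,\tau)/f(\sigma),$$

and stops with the remaining probability. By (1) and acyclicity, the chain started at $\sigma_0$ visits each state $\sigma$ with probability $f(\sigma)$. States at $T$ have no successors, so by (2) it reaches $T$ with probability at least $1-n^{-2}$.

Constraint (4) controls the future of a state only while that state is remembered. The order on labels extends this control to the whole future.

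**Lemma 4.** *[Few returns] Start the chain at any state $\sigma$, and fix a vertex $w$. The expected sum of $2^{\ell(\tau)}$ over the visited states $\tau$ at $w$ is at most $M\,2^{\ell(\sigma)}$.*

*Proof.* Split the trajectory into phases. A phase begins at a state $\pi$, its *leader*, and lasts as long as the current state has $\pi$ as a prefix. The first leader is $\sigma$.

By Lemma 2 and the Markov property, the chain started at $\pi$ visits a state $\tau\sqsupseteq\pi$ with probability $f(\tau)/f(\pi)$. By (4), a phase with leader $\pi$ therefore contributes at most $2^{\ell(\pi)+1}$ in expectation. If the last entry of $\pi$ is in band $h$, this is at most $K^{h+1}$.

A new phase begins only when a push deletes the last entry of the current leader. So the labels of the last entries of successive leaders strictly increase. In particular, their bands never exceed $h_0=\lfloor\ell(\sigma)/k\rfloor$, and each band has at most $(R+1)(K-1)$ leaders. The total is at most

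$$(R+1)(K-1)\sum_{h=0}^{h_0}K^{h+1}\le(R+1)K^{h_0+2}\le M\,2^{\ell(\sigma)}.\qquad\square$$

## 4 Near-optimal policy with limited resampling

In this section we turn the chain into a policy. The traveller cannot simply follow it, since it describes a branch that turned out to be lucky. He must make about $2^\ell$ attempts at level $\ell$ for each one that succeeds. We first allow unlimited draws, and then show that few are used.

### 4.1 The policy

Put $J=L+1+\lceil\log n\rceil$. Let $Q_j(\sigma,\tau)$ be the probability that the chain started at $\sigma$ has a later state of level at most $j$, and that the first such state is $\tau$. Define

$$q_j(\sigma)=\sum_\tau2^{\ell(\tau)-j}\,Q_j(\sigma,\tau)\le1 .$$

These numbers can be computed by dynamic programming on the acyclic state graph.

We define routines $\mathrm{Move}_j(\sigma)$ and $\mathrm{Run}_j(\sigma)$ for $\ell(\sigma)\le j\le J$ and $v(\sigma)\ne T$. Each starts with the traveller at $v(\sigma)$. It either returns a state $\tau$ and leaves him at $v(\tau)$, or it *fails* and leaves him at $v(\sigma)$.

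* **$\mathrm{Move}_J(\sigma)$.** Select at most one edge $e=\{v(\sigma),w\}$, each with probability $2^{\ell(\sigma)+1-J}$. Draw it, obtaining a cost $x$. Select at most one state $\tau$ at $w$, each with probability
$$\frac{2^{\ell(\tau)}P(\sigma,x,\tau)}{2^{\ell(\sigma)+1}p_e(x)} ,$$
where $P(\sigma,x,\tau)=0$ if there is no such transition. Cross the drawn copy and return $\tau$. If no edge or no state was selected, fail.

* **$\mathrm{Run}_j(\sigma)$.** Repeat $\sigma\leftarrow\mathrm{Move}_j(\sigma)$ until the result is a failure, a state at $T$, or a state of level less than $j$. In the last two cases, return that state. In the first case, retrace the crossings made during this call that have not yet been retraced, and fail.

* **$\mathrm{Move}_j(\sigma)$ for $j<J$.** Proceed in rounds. In each round, call $\mathrm{Run}_{j+1}(\sigma)$. If it returns a state, return that state. Otherwise fail with probability $\frac{1-q_j(\sigma)}{2-q_j(\sigma)}$, and with the remaining probability begin another round.

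The first selection in $\mathrm{Move}_J$ is well defined because $2^{\ell(\sigma)+1-J}\le1/n$. The second is well defined by (3). The traveller executes $\mathrm{Run}_0(\sigma_0)$.

**Lemma 5.** *$\mathrm{Move}_j(\sigma)$ returns $\tau$ with probability exactly $2^{\ell(\tau)-j}Q_j(\sigma,\tau)$. For $j<J$ it makes two rounds in expectation.*

*Proof.* We use downward induction on $j$. Multiplying the three probabilities in $\mathrm{Move}_J(\sigma)$ shows that it takes the transition $(\sigma,x,\tau)$ with probability

$$2^{\ell(\tau)-J}P(\sigma,x,\tau).\tag{6}$$

All levels are below $J$, so this proves the case $j=J$.

Assume the claim for $j+1$. In $\mathrm{Run}_{j+1}(\sigma)$, each move to a state of level $j+1$ has exactly its probability under $Q_{j+1}$. A final move to a state $\tau$ of level at most $j$ carries the extra factor $2^{\ell(\tau)-j-1}$. Summing over the intermediate states, $\mathrm{Run}_{j+1}(\sigma)$ returns $\tau$ with probability $2^{\ell(\tau)-j-1}Q_j(\sigma,\tau)$.

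Write $q=q_j(\sigma)$. A round of $\mathrm{Move}_j(\sigma)$ is the last one with probability

$$\frac q2+\Big(1-\frac q2\Big)\frac{1-q}{2-q}=\frac12 .$$

Rounds are independent, since they use new draws and new coins. So the expected number of rounds is two, and the probability of returning $\tau$ is twice that of a single round. □

In particular, $\mathrm{Run}_0(\sigma_0)$ reproduces the law of the level-0 states of the chain. It reaches $T$ with probability at least $1-n^{-2}$.

### 4.2 Cost and number of draws

One accounting lemma bounds the travel cost, the number of draws and the running time.

**Lemma 6.** *Let $c\ge0$ be a function on states that vanishes at $T$. Suppose that each call $\mathrm{Move}_J(\sigma)$ incurs a nonnegative charge of mean $2^{-J}c(\sigma)$. Let $C(\sigma)$ be the expected sum of $c$ over the trajectory of the chain from $\sigma$. Then the expected total charge of $\mathrm{Move}_j(\sigma)$, and that of $\mathrm{Run}_j(\sigma)$, is at most $2^{-j}C(\sigma)$.*

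*Proof.* Let $C_j(\sigma)$ be the expected sum of $c$ from $\sigma$ up to, but not including, the first later state of level at most $j$. If there is no such state, the sum runs to the end. Thus $C_J=c$, $C_{-1}=C$, and $C_j\le C$.

We show by downward induction that $\mathrm{Move}_j(\sigma)$ has expected charge $2^{-j}C_j(\sigma)$ and that $\mathrm{Run}_j(\sigma)$ has expected charge $2^{-j}C_{j-1}(\sigma)$. For $\mathrm{Move}_J$ this is the hypothesis.

Assume the claim for $\mathrm{Move}_j$. Cut the part of the trajectory counted by $C_{j-1}(\sigma)$ just before each later state of level $j$. A piece that begins at $\tau$ has expected sum $C_j(\tau)$. By Lemma 5, for $\tau$ not at $T$, the probability that a piece begins at $\tau$ equals the probability that $\mathrm{Run}_j(\sigma)$ calls $\mathrm{Move}_j(\tau)$. This proves the claim for $\mathrm{Run}_j$.

The routine $\mathrm{Move}_{j-1}(\sigma)$ makes two calls to $\mathrm{Run}_j(\sigma)$ in expectation. Its claim follows from Wald's identity. □

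**Lemma 7.** *Let $W=4M(2J+1)$ and $\lambda=2W\lceil4\log n\rceil$. With probability at least $1-n^{-2}$, the call $\mathrm{Run}_0(\sigma_0)$ draws every edge fewer than $\lambda$ times.*

*Proof.* Fix an edge $e$, and charge one unit for each draw of $e$. Then $c(\sigma)\le2^{\ell(\sigma)+1}$ at the two endpoints of $e$, and $c=0$ elsewhere. Lemma 4 gives $C(\sigma)\le4M\,2^{\ell(\sigma)}$. Every call has $\ell(\sigma)\le j$. So by Lemma 6, every call of either routine draws $e$ at most $4M$ times in expectation.

Now condition on all draws and coins up to a moment when a call of $\mathrm{Move}_J$ has just ended. There are $2J+1$ calls in progress:

$$\mathrm{Run}_0,\ \mathrm{Move}_0,\ \mathrm{Run}_1,\ \dots,\ \mathrm{Move}_{J-1},\ \mathrm{Run}_J .$$

When control comes back to one of them, it either ends with no further draw, or continues exactly as a new call of the same routine would. The conditional expected number of further draws of $e$ is therefore at most $W$. The same bound holds at the start.

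By Markov's inequality, from any such moment the probability of at least $2W$ further draws is at most $1/2$. Hence $e$ is drawn at least $2Wi$ times with probability at most $2^{-i}$. Take $i=\lceil4\log n\rceil$ and apply a union bound over the edges. □

**Theorem 8 (Limited resampling).** *Let $I$ be an undirected instance with independent, finitely supported costs, and let $K$ be a power of two with $2\le K\le n$. For some $\lambda=O(K^2\log^3n)$, a policy for $I^\lambda$ of expected cost at most $3\,\mathrm{OPT}(I)$ can be computed and executed in expected time $n^{O(\log_K^2n)}$.*

*In particular, we can take $\lambda=O(\log^3n)$ in time $n^{O(\log^2n)}$, or $\lambda=O(n^\epsilon)$ in time $n^{O(1/\epsilon^2)}$ for any fixed $0<\epsilon\le 1$.*

*Proof.* Take $\lambda$ from Lemma 7. Execute $\mathrm{Run}_0(\sigma_0)$, using the first $\lambda-1$ copies of each edge for the draws. If it fails, or asks for a $\lambda$th draw of some edge, retrace the outstanding crossings back to $S$. Then apply Lemma 1 to the last copies of the edges.

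Charge each forward crossing its cost. By (6), Lemma 6 applies with

$$c(\sigma)=\sum_{x,\tau}2^{\ell(\tau)}\,x\,P(\sigma,x,\tau).$$

Here $C(\sigma_0)=\sum_\sigma f(\sigma)c(\sigma)$ is the value of the linear program. By Lemma 3, the forward crossings cost at most $\mathrm{OPT}(I)$ in expectation, and stopping early only reduces this. Each forward crossing is retraced at most once, on the same copy, which adds at most another $\mathrm{OPT}(I)$.

The fallback is used with probability at most $2n^{-2}$, and this event is independent of the last copies. It contributes at most $2n^{-2}\cdot\frac{n^2}2\,\mathbf E[\mathrm{dist}]\le\mathrm{OPT}(I)$.

Solving the program and computing the numbers $q_j(\sigma)$ takes time $n^{O(R^2)}$. By Lemmas 4 and 6 with $c=2^J$ away from $T$, the expected number of calls of $\mathrm{Move}_J$ is at most $2^JnM$, which is polynomial. Every other call or round contains such a call, and the recursion has depth $O(J)$. This bounds the execution time.

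For the two special cases, take $K=2$, or the largest power of two not exceeding $\max(2,n^{\epsilon/3})$. □

The proof uses only the cost of the tree in Lemma 3. The theorem therefore holds even against a benchmark that pays only for crossings into new vertices.

## 5 Fixed costs with increasing failure rate

In this section we return to the original problem, with one fixed cost per edge. The traveller invents the extra samples himself, consistently with the cost he sees.

**Lemma 9.** *Suppose that $\Pr[X_e>\rho x]\le\Pr[X_e>x]^\lambda$ for all $e$ and all $x\ge0$. Then a policy for $I^\lambda$ can be simulated in $I$ at no more than $\rho$ times its expected cost.*

*Proof.* For each edge, let $U^1,\dots,U^\lambda$ be independent and uniform on $(0,1)$, and let $U^*$ be their minimum. Then $U=1-(1-U^*)^\lambda$ is also uniform. Couple the two instances by setting $X_e=F_e^{-1}(U)$ and giving the $i$th copy the cost $X_e^i=F_e^{-1}(U^i)$.

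For every $u$, the hypothesis gives $\Pr[X_e>\rho F_e^{-1}(u)]\le(1-u)^\lambda$. Hence $F_e^{-1}(1-(1-u)^\lambda)\le\rho F_e^{-1}(u)$. Taking $u=U^*$ shows that $X_e\le\rho\min_iX_e^i$.

When the traveller first sees $X_e$, he samples its copies from their conditional distribution under this coupling and shows them to the given policy. The couplings of different edges are independent, so that policy faces exactly the distribution of $I^\lambda$. Whenever it crosses a copy of $e$, he crosses $e$ and pays at most $\rho$ times as much. □

So for finitely supported costs we obtain a $3\rho$-approximation whenever the hypothesis holds with the $\lambda$ of Theorem 8. IFRA costs satisfy the hypothesis with $\rho=\lambda$. They are usually continuous, so we need the following rounding step, proved in the Appendix.

**Lemma 10.** *From an instance $I$ with independent IFRA costs, we can construct in polynomial time an instance $\hat I$ on the same graph, with $O(\log n)$ values per edge, such that:*

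1. *$\mathrm{OPT}(\hat I)\le17\,\mathrm{OPT}(I)$;*
2. *for every $\lambda$, a policy for $\hat I^\lambda$ can be simulated in $I^\lambda$ at no more than three times its expected cost.*

**Theorem 11 (Approximation on general graphs).** *The Canadian Traveller problem on undirected graphs with independent IFRA costs has an $O(\log^3n)$-approximation in expected time $n^{O(\log^2n)}$. For every fixed $0<\epsilon\le1$, it has an $O(n^\epsilon)$-approximation in expected polynomial time, given by a policy of polynomial size.*

*Proof.* Apply Theorem 8 to $\hat I$. Transfer the resulting policy to $I^\lambda$ by Lemma 10, and then to $I$ by Lemma 9 with $\rho=\lambda$. Its expected cost is at most $\lambda\cdot3\cdot3\cdot17\,\mathrm{OPT}(I)$. The policy is described by the tables $P$ and $q_j$, which have size $n^{O(R^2)}$. □

## 6 Lower bounds

In this section we show that Theorems 8 and 11 cannot be improved to constants, under a standard assumption. In *Directed Steiner Tree* we are given a digraph with $N$ vertices, arc costs, a root and a set of terminals. We must find a cheapest subgraph in which the root reaches every terminal.

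**Theorem 12.** *Let $\alpha(n),\lambda(n)\ge1$ be efficiently computable. Suppose that for every undirected $n$-vertex instance $I$ with constant or exponential costs, a policy for $I^{\lambda(n)}$ of expected cost at most $\alpha(n)\,\mathrm{OPT}(I)$ can be computed and executed in expected polynomial time. Then Directed Steiner Tree has a randomized polynomial-time $O(\alpha^2\lambda\log N)$-approximation, where $\alpha$ and $\lambda$ are evaluated at $N^{O(1)}$. The same holds with quasi-polynomial time in both places.*

*Proof.* Guess an upper bound on the optimum that is within a factor of two of it. Delete the arcs that cost more than the guess, and then the vertices unreachable from the root. Round each cost up to a positive multiple of $1/N$ times the guess, and rescale. The costs are now positive integers, some solution costs at most $B=2N$, and it suffices to find one of cost $O(\alpha^2\lambda B\log N)$.

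*Construction.* Let there be $z$ terminals, let $S$ be the root, and put $\mu=4N(28NB)^2$. Replace each arc $(u,v)$ of cost $c$ by a *pool* of $\mu$ new vertices. Join each pool vertex to $u$ by an exponential edge of mean $\mu$, and to $v$ by an edge of constant cost $c$. Join each terminal to a new vertex $T$ by an exponential *exit* edge of mean $zB$.

This instance $I$ has $N^{O(1)}$ vertices. We may assume $\alpha,\lambda\le N$, since a union of shortest paths is an $N$-approximation.

*A cheap policy.* The cheapest edge from $u$ into a pool has mean 1. So an arc of cost $c$ can be crossed at expected cost $c+1\le2c$, and retraced at the same cost. A traveller can tour an optimal tree and return to $S$ at expected cost at most $4B$. He can then walk to the terminal with the cheapest exit for at most $2B$, and that exit has mean $B$. Thus $\mathrm{OPT}(I)\le7B$.

*Extracting a tree.* Simulate the given policy on $I^\lambda$, and put $\Gamma=28\alpha B$. Call a pool vertex of $(u,v)$ *premature* if it is visited before $u$. Entering such a vertex costs at least 1, and the copies of its edge to $u$ are unseen until then. Each of the following events has probability at most $1/4$.

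1. The trip costs more than $\Gamma$. This follows from Markov's inequality.
2. One of the first $\lfloor\Gamma\rfloor$ premature vertices has a copy of its exponential edge of cost at most $\Gamma$. The probability is at most $\lambda\Gamma^2/\mu\le1/4$.
3. One of the first $\lfloor z/(112\alpha\lambda)\rfloor$ visited terminals has an exit copy of cost at most $\Gamma$. For each terminal the probability is at most $\lambda\Gamma/(zB)=28\alpha\lambda/z$.

Suppose that none of them occurs, and consider the first entry into an original vertex $v\ne S$. It cannot come from the pool of an arc leaving $v$, since then event 1 or event 2 would occur. So it comes from the pool of an arc $(u,v)$, and the traveller pays the cost of that arc. That pool vertex was first entered from $u$, because $v$ was still unvisited.

These arcs therefore form a tree directed away from $S$, of cost at most $\Gamma$, which contains every visited terminal. The exit used costs at most $\Gamma$ and event 3 did not occur, so the tree contains more than $z/(112\alpha\lambda)$ terminals.

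With $O(\log N)$ simulations we find such a tree with high probability. We then remove its terminals from the terminal set and repeat the construction. After $O(\alpha\lambda\log N)$ repetitions every terminal is reached, at total cost $O(\alpha^2\lambda B\log N)$. □

Halperin and Krauthgamer [9] show that, for every fixed $\epsilon>0$, Directed Steiner Tree has no quasi-polynomial-time $O(\log^{2-\epsilon}N)$-approximation unless NP has quasi-polynomial Las Vegas algorithms. Composing their reduction with a bounded-error algorithm gives the following.

**Corollary 13.** *Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$, no quasi-polynomial algorithm as in Theorem 12 has $\alpha^2\lambda=O(\log^{1-\epsilon}n)$ for a fixed $\epsilon>0$. In particular, under this assumption and in quasi-polynomial time, $O(\log^{1-\epsilon}n)$ samples do not give a constant factor, and IFRA instances cannot be approximated within $O(\log^{1/2-\epsilon}n)$.*

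By Lemma 10, the bound on samples also applies to finitely supported costs.

Theorem 12 also bears on the running time. A polylogarithmic ratio in polynomial time for IFRA costs would give a randomized algorithm of the same kind for Directed Steiner Tree. Recent work gives conditional lower bounds against deterministic algorithms of this kind [3].

## 7 Conclusion

On any undirected graph with independent, finitely supported costs, polylogarithmically many samples per edge let a quasi-polynomial algorithm come within a factor of three of the optimal Canadian traveller. For IFRA costs the samples can be simulated. For that class, the best ratio achievable in quasi-polynomial time lies between $\log^{1/2-\epsilon}n$ and $O(\log^3n)$, under the assumption of Corollary 13. It would be interesting to find the right exponent.

We have not settled the approximability of arbitrary distributions without resampling. Theorem 8 covers blocked edges and $0/1$ costs, but Lemma 9 does not, since no multiplicative overhead turns a bad sample of such an edge into a good one. Whether these instances admit an $O(n^\epsilon)$-approximation remains open.

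## Appendix

*Proof of Lemma 10.* Let $0<u\le u'<1$, and put $r=\ln(1-u')/\ln(1-u)$. The IFRA property gives $\Pr[X_e>rF_e^{-1}(u)]\le(1-u)^r=1-u'$. Hence

$$F_e^{-1}(u')\le\frac{\ln(1-u')}{\ln(1-u)}\,F_e^{-1}(u).\tag{7}$$

For $u'\le1/2$, the factor on the right is at most $2u'/u$.

Write $X_e=F_e^{-1}(U_e)$ with $U_e$ uniform. Let $\delta$ be the largest power of two not exceeding $1/(8m^2)$, and set

$$\hat U_e=\min\big\{\tfrac12,\ \max\{\delta,\,2^{\lceil\log U_e\rceil}\}\big\}.$$

Let $\hat X_e$ be a rational number between $F_e^{-1}(\hat U_e)$ and $2F_e^{-1}(\hat U_e)$ that depends only on $e$ and $\hat U_e$. These costs define $\hat I$. Each takes $O(\log n)$ values, with rational probabilities. A traveller who sees either $X_e$ or $\hat X_e$ can sample $U_e$ conditionally on it, and so obtain the other.

*Part 1.* Let $D$ be the distance from $S$ to $T$ when each edge has its median cost $F_e^{-1}(1/2)$. With probability at least $1/2$, every $U_e$ is at least $1/(2m)$. In that case (7) gives $X_e\ge F_e^{-1}(1/2)/(2m)$ for all $e$. Hence $\mathrm{OPT}(I)\ge D/(4m)$.

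If $U_e>\delta$, then $\hat U_e\le2U_e$, so $\hat X_e\le8X_e$ by (7) and the monotonicity of $F_e^{-1}$.

In $\hat I$, simulate any policy for $I$ until an edge with $U_e\le\delta$ is seen. This happens with probability at most $m\delta$. If it does, retrace the walk to $S$ and follow a shortest path for the medians, which costs at most $2D$ in $\hat I$. Taking the infimum over the simulated policy,

$$\mathrm{OPT}(\hat I)\le16\,\mathrm{OPT}(I)+2m\delta D\le17\,\mathrm{OPT}(I).$$

*Part 2.* If $U_e\le1/2$, then $U_e\le\hat U_e$, and so $X_e\le\hat X_e$. If $U_e>1/2$, then (7) gives $X_e\le\hat X_e\log\frac1{1-U_e}$, and the conditional mean of this logarithm is $1+1/\ln2<3$. Thus $\mathbf E[X_e\mid\hat U_e]\le3\hat X_e$.

In $I^\lambda$, round every copy in this way and run the given policy on the rounded costs. Its walk depends only on the rounded costs and its own coins. Conditioning on all the $\hat U_e$ and on those coins shows that its expected true cost is at most three times its expected rounded cost. □
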